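\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=black]{hyperref}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\counterwithin{table}{section}

\title{A lower bound for the proximal gradient method with adaptive backtracking on convex objectives with non-convex weakly smooth parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miyazaki, Ito and Yagishita proposed a multiobjective proximal gradient method with adaptive backtracking for composite objectives whose smooth parts have $\nu$-H\"older gradients. They bounded its iteration count by $O(\eps^{-\frac{1+\nu}{2\nu}})$ in the non-convex case and by $O(\eps^{-\frac{1}{2\nu}})$ when the smooth parts are convex. We show that convexity of the objectives themselves does not yield the second bound. For every $\nu\in(0,1)$ and every initial step parameter, we construct a convex composite function on $\RR^3$ that has minimizers and unbounded level sets. For all small $\eps$, the method attains the non-convex bound on this function up to a polylogarithmic factor, and it stops at a point whose optimality gap is at least one. The polylogarithmic factor disappears if the instance may depend on $\eps$. For convex objectives, we recover the convex bound in two cases: when the initial level set is bounded, and, for a single objective with a minimizer and $\nu<1$, when the step-size is never increased.
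\end{abstract}

\section{Introduction}\label{sec:intro}
A proximal gradient method (PGM) works with a splitting of each objective function into a smooth part and a convex part. Optimality is a property of the objectives alone, whereas the behavior of the method also depends on the splitting. This paper measures how much that dependence can cost.

We study the problem
\begin{equation}\label{prob}
\underset{x\in\RR^n}{\text{minimize}}\quad F(x)=(F_1(x),\ldots,F_m(x))^\top,\qquad F_i=f_i+g_i,
\end{equation}
where $g_i:\RR^n\to\RR\cup\{\infty\}$ is closed, proper and convex, and $f_i:\RR^n\to\RR$ has a H\"older continuous gradient with exponent $\nu_i\in(0,1]$. We put $\nu_{\min}=\min_i\nu_i$. Our interest is in the case where \emph{each $F_i$ is convex but $f_i$ need not be}. This happens, for example, when a regularizer compensates for the negative curvature of a loss function. Pareto stationary points are still weakly Pareto optimal in this case \cite{tanabe2019}.

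\paragraph{Related works}
The multiobjective PGM is due to Tanabe et al.\ \cite{tanabe2019,tanabe2023}, and parameter-free methods for H\"older gradients appear in \cite{pinheiro2025,amaral2025}. Miyazaki, Ito and Yagishita \cite{miy} introduced a PGM that halves its step parameter $\ell$ at the start of each iteration and then doubles it until a descent test holds. It reaches the stationarity criterion $\ell_kw_{\ell_k}(x^k)\le\eps$ in $O(\eps^{-\frac{1+\nu_{\min}}{2\nu_{\min}}})$ iterations. If every $f_i$ is convex, the bound becomes $O(\eps^{-\frac1{2\nu_{\min}}})$, with a constant governed by a distance from $x^0$ to the solutions. Level sets need not be bounded for this result.

For one objective with convex $f$, PGMs with linesearch converge to a minimizer, if one exists, without Lipschitz continuity of $\nabla f$ \cite{bellocruz2016,salzo2017}. For non-convex $f$, their accumulation points are stationary under mild conditions \cite{kanzow2022}. A PGM with constant step-size can also be read as a Bregman proximal point method \cite{chen1993}, whose analysis needs convexity of the sum only. This view is developed for difference-of-convex splittings in \cite{faust2023}.

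On the side of lower bounds, Cartis et al.\ \cite{cartis2010} obtained slow runs of steepest descent by interpolating a prescribed trajectory. Zhou et al.\ \cite{zhou2026} showed that the non-convex exponent is optimal among first-order methods in dimension at least $4+3/\nu$. Both works use non-convex objectives. Bolte and Pauwels \cite{bolte2022} constructed smooth convex functions on which the iterates of several classical methods do not converge. We know of no earlier example in which a backtracking PGM fails to approach the attained minimum value of a convex objective.

\paragraph{Contribution of this research}
We examine how far the convex-case theorem of \cite{miy} extends to convex $F_i$. Table~\ref{table:works} in Section~\ref{sec:comparison} collects the results.
\begin{itemize}
\item For $\nu\in(0,1)$, convexity of the objective does not improve the worst-case order of the method, already for $m=1$ and $n=3$ (Theorem~\ref{thm:lower}). The order $\eps^{-\frac{1+\nu}{2\nu}}$ is attained while the H\"older coefficient, the initial gap and the distance to the solution set stay bounded. One fixed instance attains this order up to a polylogarithmic factor for all small $\eps$. On that instance the returned point has optimality gap at least one, and its distance to the solution set tends to infinity as $\eps\to0$.
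\item For $m=1$ and $\nu<1$, the failure is caused by halving $\ell$. Without halving, the method needs $O(\eps^{-\frac1{2\nu}})$ iterations on every convex objective that has a minimizer (Theorem~\ref{thm:monotone}).
\item For any $m$, the original method needs $O(\eps^{-\frac1{2\nu_{\min}}})$ iterations if the initial level set is bounded (Theorem~\ref{thm:bounded}). If instead all gradients are Lipschitz and the solution assumption of \cite{miy} holds, its exponent is strictly below the non-convex one (Theorem~\ref{thm:lipschitz}).
\end{itemize}

Section~\ref{sec:pre} recalls the method and an interpolation lemma. Section~\ref{sec:main} constructs the example and then proves the upper bounds. Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:pre}
We write $[a:b]$ for the set of integers from $a$ to $b$, and $\dom F=\bigcap_i\dom g_i$. For a differentiable function $\varphi$, let
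$$D_\varphi(y,x):=\varphi(y)-\varphi(x)-\nabla\varphi(x)^\top(y-x).$$
Throughout, $\|\nabla f_i(x)-\nabla f_i(y)\|\le M_i\|x-y\|^{\nu_i}$ on $\dom F$, so that
\begin{equation}\label{eq:holder}
|D_{f_i}(y,x)|\le\frac{M_i}{1+\nu_i}\|y-x\|^{1+\nu_i},\qquad\forall x,y\in\dom F.
\end{equation}
The objective index is dropped when $m=1$.

Our example relies on the following extension result. It is known up to the value of the constant \cite{azagra2018} (see \cite{taylor2017} for Lipschitz gradients), and we include a short proof.

\begin{lemma}\label{lem:interp}
Let $\nu\in(0,1)$, $q=1+1/\nu$ and $c>0$. Suppose that a nonempty family of triples $(x_k,\varphi_k,\xi_k)\in\RR^n\times\RR\times\RR^n$ satisfies
\begin{equation}\label{eq:interp}
\varphi_k-\varphi_l-\xi_l^\top(x_k-x_l)\ge c\|\xi_k-\xi_l\|^q\qquad\text{for all }k,l.
\end{equation}
Then there is a differentiable convex function $\varphi:\RR^n\to\RR$ with $\varphi(x_k)=\varphi_k$ and $\nabla\varphi(x_k)=\xi_k$ for all $k$, whose gradient is $\nu$-H\"older with coefficient $2c^{-\nu}$.
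\end{lemma}
\begin{proof}
Let $H(\xi):=\sup_k\{\xi^\top x_k-\varphi_k+c\|\xi-\xi_k\|^q\}$. For each $l$ we have $H(\xi)\ge\xi^\top x_l-\varphi_l$, with equality at $\xi=\xi_l$ by \eqref{eq:interp}. The function $H$ is closed, proper and convex, and it grows superlinearly. Hence its conjugate $\varphi$ is finite, $\varphi(x_l)=\varphi_l$, and $\xi_l\in\partial\varphi(x_l)$.

Since $q\ge2$, the parallelogram law gives $\|\frac{a+b}2\|^q+\|\frac{a-b}2\|^q\le\frac12(\|a\|^q+\|b\|^q)$. Therefore
$$H\left(\tfrac{\xi+\xi'}2\right)\le\tfrac12\left(H(\xi)+H(\xi')\right)-c2^{-q}\|\xi-\xi'\|^q.$$
If $\xi\in\partial\varphi(x)$ and $\xi'\in\partial\varphi(x')$, then $x\in\partial H(\xi)$ and $x'\in\partial H(\xi')$. The left-hand side is then at least $\frac12(H(\xi)+H(\xi'))-\frac14(x-x')^\top(\xi-\xi')$. It follows that $\|\xi-\xi'\|\le2^{1-\nu}c^{-\nu}\|x-x'\|^\nu$, which also proves differentiability.
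\end{proof}

\paragraph{Merit functions}
For $x\in\dom F$ and $\ell>0$, let $d_\ell(x)$ be the minimizer and $-w_\ell(x)$ the optimal value of
\begin{equation}\label{eq:sub}
\min_{d\in\RR^n}\ \max_{i\in[1:m]}\{\nabla f_i(x)^\top d+g_i(x+d)-g_i(x)\}+\frac\ell2\|d\|^2.
\end{equation}
Let also $u_0(x):=\sup_y\min_i(F_i(x)-F_i(y))$. The functions $w_\ell$ and $u_0$ are nonnegative, and their zeros are the Pareto stationary points and the weakly Pareto optimal points, respectively \cite{tanabe2024}. Strong convexity of \eqref{eq:sub} gives \cite[Lemma~2.4]{miy}
\begin{equation}\label{eq:wd}
\frac\ell2\|d_\ell(x)\|^2\le w_\ell(x).
\end{equation}
We denote by $X^*$ the set of weakly Pareto optimal points and by $\Omega:=\{x\mid F(x)\le F(x^0)\}$ the level set of the initial point. The convex-case analyses in \cite{tanabe2023,miy} use the following condition.

\begin{assumption}\label{asm}
Every $x\in\Omega$ satisfies $F(x^*)\le F(x)$ for some $x^*\in X^*$, and
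$$R:=\sup_{F^*\in F(X^*\cap\Omega)}\ \inf_{x\in F^{-1}(\{F^*\})}\|x-x^0\|^2<\infty.$$
\end{assumption}

For $m=1$ this says that $F$ has a minimizer. In that case $R=\dist(x^0,X^*)^2$ and $u_0=F-\min F$.

\paragraph{The proximal gradient method with backtracking}
The inputs are $x^0\in\dom F$, $\eps>0$ and $\ell_{-1}\ge2$. Iteration $k$ starts from a trial value $\ell$ and doubles it until
\begin{equation}\label{eq:P}\tag{P}
F_i(x^k+d_\ell(x^k))-F_i(x^k)\le-w_\ell(x^k)+\frac{\eps}{2\ell},\qquad\forall i\in[1:m].
\end{equation}
The accepted value is $\ell_k$, and $x^{k+1}=x^k+d_{\ell_k}(x^k)$. We compare two choices of the first trial value:
\begin{itemize}
\item the \emph{adaptive rule} $\ell=\max\{1,\ell_{k-1}/2\}$, which gives \cite[Algorithm~1]{miy};
\item the \emph{monotone rule} $\ell=\ell_{k-1}$.
\end{itemize}
The stopping index is $K(\eps):=\min\{k\mid\ell_kw_{\ell_k}(x^k)\le\eps\}$. For $m=1$, the test \eqref{eq:P} is equivalent to
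\begin{equation}\label{eq:P1}
D_f(x^k+d,x^k)\le\frac\ell2\|d\|^2+\frac\eps{2\ell},\qquad d=d_\ell(x^k).
\end{equation}

We recall the basic estimates of \cite[Lemma~3.1 and Theorem~3.1]{miy}, which hold for both rules. With the convention $0^0=1$, put
$$N:=\max_{i\in[1:m]}\left(\frac{1-\nu_i}{(1+\nu_i)\eps}\right)^{\frac{1-\nu_i}{2\nu_i}}M_i^{\frac1{\nu_i}},\qquad L:=\max\{\ell_{-1},2N\}=O\left(\eps^{-\frac{1-\nu_{\min}}{2\nu_{\min}}}\right).$$
As in \cite[Lemma~2]{nesterov2015}, the weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:young}
\frac{M_i}{1+\nu_i}r^{1+\nu_i}\le\frac\ell2r^2+\frac\eps{2\ell},\qquad\forall r\ge0,\ \ell\ge N.
\end{equation}
Thus \eqref{eq:P} holds whenever $\ell\ge N$, and $1\le\ell_k\le L$. For $k<K(\eps)$, every objective decreases by at least $\frac12w_{\ell_k}(x^k)>\frac{\eps}{2\ell_k}$. Consequently,
\begin{equation}\label{eq:descent}
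u_0(x^{k+1})\le u_0(x^k)-\frac12w_{\ell_k}(x^k)\quad\text{and}\quad K(\eps)-k\le\frac{2L}{\eps}u_0(x^k),\qquad\forall k<K(\eps).
\end{equation}
Taking $k=0$ gives the non-convex bound $K(\eps)=O(\eps^{-\frac{1+\nu_{\min}}{2\nu_{\min}}})$ when $u_0(x^0)<\infty$.

\section{Complexity of the method on convex objectives}\label{sec:main}
We first show that the adaptive rule attains the non-convex bound on a convex objective. For the construction, $m=1$, $n=3$, $\nu\in(0,1)$ and $q=1+1/\nu$.

The building block is a cycle of steps with step-sizes $1,2,4,\ldots,2^P$ in coordinates $z=(t,a,b)$. The function $g$ is curved in $a$ and constant in $b$. Long steps therefore move $b$ in proportion to the step-size, but they do not move $a$ in the same way. We use this mismatch to bring $(a,b)$ back to its starting value, although every gradient of $F$ along the cycle has a positive component in the direction $(0,1,1)$. The net motion is along the $t$-axis, where $F$ is almost constant.

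For an integer $P\ge64$, let $\sigma=16\cdot2^{-P/2}$ and $\tau=12/(2^{P+1}-2)$. Define $z_p=(t_p,a_p,b_p)$ for $p\in[0:P+1]$ by $t_p=(2^p-1)\sigma$ and
$$(a_0,b_0)=(a_{P+1},b_{P+1})=(0,0),\qquad(a_p,b_p)=\left(5-\frac pP,\ -12+(2^p-2)\tau\right)\quad(p\in[1:P]).$$
Set $s_P=1/P-4\cdot2^{-P}$ and $s_p=s_{p+1}+(1-2^{-p})/P$ for $p\in[1:P-1]$. Let $\chi:\RR\to\RR$ vanish on $(-\infty,1]$, and let $\chi'$ interpolate the points $(1,0),(a_P,s_P),\ldots,(a_1,s_1)$ linearly and be constant on $[a_1,\infty)$. Then $\chi$ is convex, $0\le\chi'\le1$, and $\chi'$ is $1$-Lipschitz.

With $\alpha=a_1+s_1\in[4,6]$ and $\beta=4\alpha+71\in[87,95]$, define
$$\zeta^0=(-\sigma,-\alpha,12),\quad\zeta^1=(-\sigma,1/P,-\tau),\qquad\phi^0(z)=(\zeta^0)^\top z,\quad\phi^1(z)=(\zeta^1)^\top z-\beta.$$
Triples are read as column vectors. Finally, let $\iota(0)=0$ and $\iota(p)=1$ for $p\in[1:P]$.

\begin{lemma}\label{lem:cycle}
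The following assertions hold for $p\in[0:P]$.
\begin{enumerate}[(i)]
\item $\zeta^{\iota(p)}+\left(\chi'(a_{p+1})-\chi'(a_p)\right)(0,1,0)+2^{-p}(z_{p+1}-z_p)=0$.
\item The difference $\phi^1-\phi^0$ does not depend on $t$. It equals $-\beta$ at $z_0$ and $z_{P+1}$, is at least $1$ at $z_1,\ldots,z_P$, and is at most $\frac12\|z_1-z_0\|^2$ at $z_1$.
\item We have $\|(a_p,b_p)\|\le13$, $\|\zeta^0\|\le14$, $\|\zeta^1\|\le1/14$, and $\phi^{\iota(p)}(z_p)\ge-\sigma t_p-95$. Both $\zeta^0$ and $\zeta^1$ have inner product at least $1/(2P)$ with $(0,1,1)/\sqrt2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first and third coordinates vanish because $t_{p+1}-t_p=2^p\sigma$, $b_1=-12$, and $b_{p+1}-b_p=2^p\tau$ for $p\in[1:P]$. The second coordinate is
$$-\alpha+s_1+a_1\ \ (p=0),\qquad\frac1P-\frac{1-2^{-p}}P-\frac{2^{-p}}P\ \ (0<p<P),\qquad\frac1P-s_P-4\cdot2^{-P}\ \ (p=P),$$
and each of these is zero.

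(ii) We have $(\phi^1-\phi^0)(z)=(\alpha+1/P)a-(12+\tau)b-\beta$. For $p\in[1:P]$, the bounds $a_p\ge4$ and $b_p\le-6$ show that its value at $z_p$ is at least $4\alpha+72-\beta=1$. Its value at $z_1$ is
$$\alpha(a_1-4)+\left(\frac{a_1}P+12\tau\right)+73\le80\le\frac12(a_1^2+b_1^2).$$

(iii) These bounds follow from $0\le a_p\le5$, $-12\le b_p\le0$, $4\le\alpha\le6$, $\beta\le95$ and $P\ge64$.
\end{proof}

Next, we place rescaled copies of the cycle along an unbounded convex polygonal line. Let $\kappa=\lceil4/\nu\rceil$ and $B=2^{\kappa\nu/(1-\nu)}\ge16$. Fix an integer $P_*\ge64$, depending only on $\nu$, such that
\begin{equation}\label{eq:Pstar}
2^{P/4}\ge701BP,\qquad\forall P\ge P_*.
\end{equation}
We call a sequence of integers $(P_i)_{i\ge0}$ \emph{admissible} if
$$P_0=P_*,\qquad P_i\ge P_*,\qquad|P_{i+1}-P_i|\le1,\qquad\sum_{i\ge0}\omega_i\le\frac12,\quad\text{where }\omega_i:=2^{-P_i/8}.$$
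Fix such a sequence. The objects $\sigma_i,\chi_i,\zeta_i^\iota,\phi_i^\iota,z_{i,p}$ are those of the cycle with $P=P_i$. The units of step-size, length, gradient and function value in stage $i$ are, respectively,
$$h_i=\frac{2^{-P_*-\kappa i}}{\ell_{-1}},\qquad\delta_i=h_i^{\frac1{1-\nu}},\qquad G_i=\delta_i^\nu=\frac{\delta_i}{h_i},\qquad\mu_i=G_i\delta_i=G_i^q.$$
All four are less than one, and $G_{i+1}=G_i/B$, $\delta_{i+1}\le\delta_i/16$ and $\sum_i\mu_i\le1/2$. We also use the slopes $v_i=G_i\sigma_i$ and $\gamma_i=G_i\omega_i/(8P_i)$. By \eqref{eq:Pstar} and admissibility,
\begin{equation}\label{eq:v}
v_i\le\gamma_i,\qquad2Bv_i\le G_i,\qquad\frac{v_i^2}{2B^2}\le v_{i+1}^2\le\frac{2v_i^2}{B^2}.
\end{equation}

Let $\theta_i=\sum_{j<i}\omega_j\in[0,1/2]$ and $e_3=(0,0,1)$, and put
$$T_i=(\cos\theta_i,-\sin\theta_i,0),\qquad E_i=(\sin\theta_i,\cos\theta_i,0),\qquad n_i=\frac{E_i+e_3}{\sqrt2}.$$
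Let $U_i$ be the orthogonal matrix with columns $T_i$, $n_i$ and $(E_i-e_3)/\sqrt2$. Since $E_j^\top T_l=\sin(\theta_j-\theta_l)$ and $\omega_{j-1}\ge2^{-1/8}\omega_j$, we have
\begin{equation}\label{eq:angle}
E_j^\top T_l=-E_l^\top T_j\ge\frac12\max\{\omega_l,\omega_j\},\qquad\forall l<j.
\end{equation}

Stage $i$ consists of $J_i=\lceil\omega_i/\mu_i\rceil$ cycles, each of which advances by $\lambda_i=(2^{P_i+1}-1)\sigma_i\delta_i$ along $T_i$. The vertices of the polygonal line are $V_0=0$ and $V_{i+1}=V_i+J_i\lambda_iT_i$. The \emph{points of stage $i$} are
$$x(i,r,p)=V_i+r\lambda_iT_i+\delta_iU_iz_{i,p},\qquad r\in[0:J_i-1],\quad p\in[0:P_i].$$
We order all these points lexicographically in $(i,r,p)$, starting from $x^0=0$. The successor of $x(i,r,p)$ is always given by the same formula with $p+1$ in place of $p$. Each point $x$ of stage $i$ lies near a point $\bar x$ of the $i$th edge:
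\begin{equation}\label{eq:foot}
\bar x=V_i+tT_i,\qquad0\le t\le J_i\lambda_i-2^{P_i}\sigma_i\delta_i,\qquad\|x-\bar x\|\le13\delta_i.
\end{equation}
The intended tangent planes of $F$ are, for $\iota\in\{0,1\}$,
$$A_i^\iota(x)=\Gamma_i+\mu_i\phi_i^\iota\left(\frac{U_i^\top(x-V_i)}{\delta_i}\right),\qquad\text{where}\quad\Gamma_0=0,\quad\Gamma_{i+1}=\Gamma_i-v_iJ_i\lambda_i+14\mu_i.$$
Their gradients $\nabla A_i^\iota=G_iU_i\zeta_i^\iota$ have norm at most $14G_i$.

\begin{lemma}\label{lem:F}
There is a convex function $F:\RR^3\to\RR$, whose gradient is $\nu$-H\"older with coefficient $2\cdot28^{1+\nu}$, such that the following hold.
\begin{enumerate}[(i)]
\item The tangent plane of $F$ at $x(i,r,p)$ is $A_i^{\iota(p)}$, and $F(x(i,r,p))\ge-607$.
\item The point $x^*=-(1402P_*/G_0)E_0$ minimizes $F$, and $F(x^*)=-700$.
\end{enumerate}
\end{lemma}
\begin{proof}
We verify \eqref{eq:interp} with $c=28^{-q}$ for the data in (i) together with the triple $(x^*,-700,0)$.

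Since $2^{P_i}\sigma_i^2=256$, we have $256\mu_i\le v_i\lambda_i\le512\mu_i$. Hence $(\Gamma_i)$ is decreasing, and $\sum_iv_iJ_i\lambda_i\le512\sum_i(\omega_i+\mu_i)\le512$. For $x=x(i,r,p)$ and $\bar x$ as in \eqref{eq:foot}, put $\bar\Gamma=\Gamma_i-v_it\ge-512$. Lemma~\ref{lem:cycle}(iii) gives
\begin{equation}\label{eq:own}
A_i^{\iota(p)}(x)\ge\bar\Gamma-95\mu_i\ge-607.
\end{equation}
The slope of $A_j^\iota$ is $-v_j$ along $T_j$ and at least $G_j/(2P_j)$ along $E_j$. Expanding $T_l$ in $T_j$ and $E_j$, and using \eqref{eq:v} and \eqref{eq:angle}, we obtain
\begin{equation}\label{eq:slope}
(\nabla A_j^\iota)^\top T_l\ge\gamma_j\quad(l<j),\qquad(\nabla A_j^\iota)^\top T_l\le-\gamma_j\le-v_l\quad(l>j).
\end{equation}

We claim that
\begin{equation}\label{eq:gap}
A_i^{\iota(p)}(x)-A_j^\iota(x)\ge\mu_{\min\{i,j\}}\qquad\text{whenever }(j,\iota)\ne(i,\iota(p)).
\end{equation}
For $j=i$, this follows from Lemma~\ref{lem:cycle}(ii).

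Let $j<i$. Then $A_j^\iota(V_{j+1})\le\Gamma_{j+1}-14\mu_j$. Following the polygonal line from $V_{j+1}$ to $\bar x$ and using \eqref{eq:slope}, we get $A_j^\iota(\bar x)\le\bar\Gamma-14\mu_j$. Replacing $\bar x$ by $x$ adds at most $14\cdot13G_j\delta_i\le12\mu_j$. Since $95\mu_i\le\mu_j$, the claim follows from \eqref{eq:own}.

Let $j>i$. By \eqref{eq:slope} and the upper bound on $t$ in \eqref{eq:foot},
$$A_j^\iota(\bar x)\le A_j^\iota(V_j)\le\Gamma_j\le\Gamma_{i+1}\le\bar\Gamma-256\mu_i+14\mu_i.$$
Replacing $\bar x$ by $x$ adds at most $14\cdot13G_j\delta_i\le12\mu_i$, and \eqref{eq:own} again gives the claim.

The gradients of the two planes in \eqref{eq:gap} differ by at most $28G_{\min\{i,j\}}$. Thus \eqref{eq:interp} holds for all pairs of stage points.

For the pairs that involve $x^*$, it suffices by \eqref{eq:own} and $G_j\le1$ to show that $A_j^\iota(x^*)\le-701$. For $j=0$, this follows from the slope of $A_0^\iota$ along $E_0$. For $j\ge1$, the slope of $A_j^\iota$ along $E_0=\cos\theta_jE_j-\sin\theta_jT_j$ is nonnegative. Moreover, $J_{j-1}\lambda_{j-1}\ge16\cdot2^{3P_{j-1}/8}/G_{j-1}$. Hence \eqref{eq:slope} and \eqref{eq:Pstar} yield
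$$A_j^\iota(x^*)\le A_j^\iota(V_0)\le\Gamma_j-\gamma_jJ_{j-1}\lambda_{j-1}\le-\frac{2^{P_j/4}}{BP_j}\le-701.$$
Lemma~\ref{lem:interp} now provides $F$.
\end{proof}

The splitting $F=f+g$ is defined by
$$g(x):=\sum_{j\ge0}\mu_j\chi_j\left(\frac{n_j^\top(x-V_j)}{\delta_j}\right),\qquad f:=F-g.$$

\begin{lemma}\label{lem:g}
If $x$ is a point of stage $i$, then $n_j^\top(x-V_j)\le\delta_j$ for all $j\ne i$. In particular, the $j$th term of $g$ and its gradient vanish at $x$. The function $g$ is finite, nonnegative and convex, and $\nabla g$ is $\nu$-H\"older with a coefficient depending only on $\nu$.
\end{lemma}
\begin{proof}
Take $\bar x$ as in \eqref{eq:foot}. We have $n_j^\top(\bar x-V_j)=E_j^\top(\bar x-V_j)/\sqrt2$, which is nonpositive by \eqref{eq:angle}. If $j<i$, it follows that $n_j^\top(x-V_j)\le13\delta_i\le\delta_j$. If $j>i$, then \eqref{eq:angle} and \eqref{eq:foot} give
$$E_j^\top(V_j-\bar x)\ge2^{P_i}\sigma_i\delta_i\cdot\frac{\omega_i}2=8\cdot2^{3P_i/8}\delta_i\ge13\sqrt2\,\delta_i,$$
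so that $n_j^\top(x-V_j)\le0$.

Every term of $g$ is nonnegative and convex, and it vanishes at $x^0$. The gradient of the $j$th term is bounded by $G_j=\delta_j^\nu$ and is $\delta_j^{\nu-1}$-Lipschitz. Hence the series defines a continuously differentiable convex function. With $s=\|x-y\|$,
$$\|\nabla g(x)-\nabla g(y)\|\le\sum_{j:\,\delta_j\le s}2\delta_j^\nu+\sum_{j:\,\delta_j>s}\delta_j^{\nu-1}s\le\left(\frac2{1-16^{-\nu}}+\frac1{1-16^{\nu-1}}\right)s^\nu.$$
\end{proof}

The next lemma shows that the backtracking procedure selects exactly the step-sizes of the cycle.

\begin{lemma}\label{lem:run}
Let $I\ge0$ and $0\le\eps\le G_I^2$. The method with the adaptive rule, applied to $f+g$ from $x^0=0$, visits the points of stages $0,\ldots,I$ in order. At $x^k=x(i,r,p)$ with $i\le I$, we have $\ell_k=2^{-p}/h_i$ and $\ell_kw_{\ell_k}(x^k)\ge v_i^2/2$. If $p=P_i$, then also $\ell_kw_{\ell_k}(x^k)\le2v_i^2$.
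\end{lemma}
\begin{proof}
Let $x=x(i,r,p)$ with $i\le I$, and let $x^+=x+d$ be its successor.

\emph{Accepted steps.} Put $\ell=2^{-p}/h_i$. By Lemma~\ref{lem:g}, only the $i$th term contributes to $\nabla g$ at $x$ and at $x^+$. This is also true when $x^+=V_{i+1}$, because all terms vanish there. Multiplying Lemma~\ref{lem:cycle}(i) by $G_iU_i$ gives
$$\nabla F(x)-\nabla g(x)+\nabla g(x^+)+\ell d=0.$$
This is the optimality condition of \eqref{eq:sub}, so $d=d_\ell(x)$.

Since $g$ is convex, $D_f\le D_F$. We compare $D_F(x^+,x)=F(x^+)-A_i^{\iota(p)}(x^+)$ with
$$\frac\ell2\|d\|^2=2^{-p-1}\mu_i\|z_{i,p+1}-z_{i,p}\|^2.$$
For $p=0$, the former is at most the latter by Lemma~\ref{lem:cycle}(ii). For $0<p<P_i$, the former is zero. For $p=P_i$, the former is at most $(95+14)\mu_i$, where the term $14\mu_i$ occurs only if $x^+=V_{i+1}$, and the latter is at least $2^{P_i-1}\sigma_i^2\mu_i=128\mu_i$. Thus \eqref{eq:P1} holds in all cases, even with $\eps=0$.

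\emph{Rejected steps.} Let $p=0$ and $\ell=1/(\eta h_i)$ with $\eta\ge2$. All terms of $g$ vanish at $x$, so $\nabla f(x)=G_iU_i\zeta_i^0$. Consider the direction $y=-\eta\delta_iU_i(0,1,10)$. For every $j$,
$$n_j^\top y=-\frac{\eta\delta_i}2\left(11\cos(\theta_i-\theta_j)-9\right)\le0,$$
because $\cos(1/2)>9/11$. Hence $g(x+y)=0$, and using $y$ in \eqref{eq:sub} gives
$$w_\ell(x)\ge-\nabla f(x)^\top y-\frac\ell2\|y\|^2\ge\left(114-\frac{101}2\right)\eta\mu_i\ge63\eta\mu_i.$$
On the other hand, $g\ge0=g(x)$ implies $w_\ell(x)\le\|\nabla f(x)\|^2/(2\ell)$. By \eqref{eq:wd}, $\|d_\ell(x)\|\le14\eta\delta_i$. Since $F\ge A_i^1$ and $\|\nabla A_i^1\|\le G_i/14$, we obtain
$$F(x+d_\ell(x))-F(x)\ge-95\mu_i-\eta\mu_i\ge-49\eta\mu_i.$$
Therefore $F(x+d_\ell(x))-F(x)+w_\ell(x)\ge14\eta\mu_i=14G_i^2/\ell>\eps/(2\ell)$, and \eqref{eq:P} fails.

\emph{Induction on $k$.} Since $P_i\le P_*+i$, all the claimed values of $\ell_k$ are at least $\ell_{-1}\ge2$. The first trial value is thus always $\ell_{k-1}/2$. If $p\ge1$, it equals $2^{-p}/h_i$ and is accepted. If $p=0$, it equals $1/(\eta h_i)$, where $\eta\ge2$ is a power of two. All trials are then rejected until $\ell=1/h_i$, which is accepted.

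\emph{Merit values.} The component of $\ell_kd$ along $T_i$ is $v_i$, so \eqref{eq:wd} gives $\ell_kw_{\ell_k}(x)\ge v_i^2/2$. Let $p=P_i$, and let $\tau$ be the constant of the cycle with $P=P_i$. Since \eqref{eq:P} holds with $\eps=0$ and $F$ is convex,
$$w_{\ell_k}(x)\le F(x)-F(x^+)\le-\nabla F(x)^\top d=\left(256+\frac4{P_i}+2^{P_i}\tau^2\right)\mu_i\le257\mu_i.$$
Hence $\ell_kw_{\ell_k}(x)\le257\cdot2^{-P_i}G_i^2\le2v_i^2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
Let $\nu\in(0,1)$ and $\ell_{-1}\ge2$. There are constants $c,C,\eps_0>0$, depending only on $\nu$ and $\ell_{-1}$, with the following property. Let $\mathcal C$ be the class of instances $(f,g,x^0)$ with $m=1$ and $n=3$ such that $g$ and $F=f+g$ are convex, $\nabla f$ and $\nabla g$ are $\nu$-H\"older on $\RR^3$ with coefficient $C$, Assumption~\ref{asm} holds with $R\le C$, and $u_0(x^0)\le C$. Then the following hold for the adaptive rule.
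\begin{enumerate}[(i)]
\item There is one instance in $\mathcal C$ such that, for every $\eps\in(0,\eps_0]$,
$$K(\eps)\ge c\,\eps^{-\frac{1+\nu}{2\nu}}\left(\log\frac1\eps\right)^{-\frac{16(1+\nu)}\nu}\qquad\text{and}\qquad u_0(x^k)\ge1\quad\forall k\in[0:K(\eps)].$$
Moreover, $\dist(x^{K(\eps)},X^*)\to\infty$ as $\eps\to0$. If the method is run with $\eps=0$ in \eqref{eq:P}, then $u_0(x^k)\ge1$ for all $k$.
\item For every $\eps\in(0,\eps_0]$, there is an instance in $\mathcal C$ with $K(\eps)\ge c\,\eps^{-\frac{1+\nu}{2\nu}}$ and $u_0(x^{K(\eps)})\ge1$. Hence the worst case of $K(\eps)$ over $\mathcal C$ is $\Theta(\eps^{-\frac{1+\nu}{2\nu}})$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:F} and \ref{lem:g}, every admissible sequence gives an instance in $\mathcal C$, with $C$ independent of the sequence. Indeed, $u_0(x^0)=700$ and $R\le(1402P_*/G_0)^2$. The number $\eps_0:=v_0^2/4<1/4$ is also independent of the sequence.

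Let $\eps\in(0,\eps_0]$. By \eqref{eq:v}, the sequence $(v_j)$ decreases to zero. Let $i$ be the last index with $v_i^2>2\eps$, and let $I>i$ be the first index with $2v_I^2\le\eps$. Again by \eqref{eq:v},
$$\eps<2v_{I-1}^2\le4B^2v_I^2\le G_I^2,$$
so Lemma~\ref{lem:run} applies. The method does not stop in stages $0,\ldots,i$, and it stops in stage $I$ at the latest. All iterates up to $x^{K(\eps)}$ are therefore stage points, and they satisfy $u_0(x^k)\ge700-607\ge1$. Since $v_i^2\le2B^2v_{i+1}^2\le4B^2\eps$, we also have
\begin{equation}\label{eq:count}
K(\eps)\ge J_i\ge\omega_i\sigma_i^qv_i^{-q}\ge2^{-qP_i}(2B)^{-q}\,\eps^{-q/2},\qquad\text{where }\frac q2=\frac{1+\nu}{2\nu}.
\end{equation}

(i) Take $P_j=P_*+\lfloor16\log_2(1+j/32)\rfloor$. Consecutive terms differ by at most one, and
$$\sum_j\omega_j\le2^{(1-P_*)/8}\sum_j(1+j/32)^{-2}\le37\cdot2^{-P_*/8}\le\frac12.$$
Thus the sequence is admissible. From $2\eps<v_i^2\le256^{-i}$ we get $i\le\log(1/\eps)$, and hence $2^{P_i}\le2^{P_*}(2\log(1/\eps))^{16}$. The bound on $K(\eps)$ follows from \eqref{eq:count}. By convexity,
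$$1\le u_0(x^{K(\eps)})\le14G_i\dist(x^{K(\eps)},X^*),$$
and $i\to\infty$ as $\eps\to0$. For $\eps=0$, Lemma~\ref{lem:run} applies with every $I$.

(ii) Let $i_*$ be the last index with $256\cdot2^{-P_*}G_{i_*}^2>2\eps$, and take $P_j=P_*+\min\{j,|j-i_*|\}$. This sequence is admissible because $\sum_j\omega_j\le3\cdot2^{-P_*/8}/(1-2^{-1/8})\le1/2$. It satisfies $v_{i_*}^2>2\eps\ge v_{i_*+1}^2$. Hence $i=i_*$ and $P_i=P_*$ in \eqref{eq:count}. The matching upper bound is \eqref{eq:descent} with $k=0$.
\end{proof}

Repeating the objective $m$ times changes neither the iterates nor the merit functions, so the theorem extends to every $m$. If a nonsmooth $g$ is allowed, the instances in (ii) can also be made coercive. To do so, add to $g$ the distance to a ball that contains $x^*$ and all iterates and trial points up to iteration $K(\eps)$. The run and the bounds on $R$ and $u_0(x^0)$ are unchanged.

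\subsection{Complexity analysis in bounded, monotone and Lipschitz cases}\label{sec:upper}
The instance in Theorem~\ref{thm:lower}(i) uses an unbounded level set, repeated halving of $\ell$, and $\nu<1$. We now show that each of the three is needed.

We say that $\rho>0$ is a \emph{comparison radius} at $x\in\dom F$ if the supremum defining $u_0(x)$ is unchanged when it is restricted to $\|y-x\|\le\rho$. In that case $u_0(x)<\infty$. The next lemma adapts the segment argument of Nesterov \cite{nesterov2013} and combines it with the splitting of the run into two halves used in \cite[Theorem~3.2]{miy}.

\begin{lemma}\label{lem:radius}
Assume that each $F_i$ is convex.
\begin{enumerate}[(i)]
\item If $\rho$ is a comparison radius at $x$, then for all $\ell>0$ and $t\in[0,1]$,
$$w_\ell(x)\ge t\,u_0(x)-\max_{i\in[1:m]}\frac{M_i}{1+\nu_i}(t\rho)^{1+\nu_i}-\frac\ell2t^2\rho^2.$$
\item Consider either rule with $\eps\in(0,1]$. If $\rho\ge\sqrt{u_0(x^0)}$ is a comparison radius at $x^k$ for all $k\le K(\eps)$, then
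$$K(\eps)\le1+\frac{10L\rho}{\sqrt\eps}\qquad\text{and}\qquad u_0(x^{K(\eps)})\le\left(1+\rho^2+\max_iM_i\rho^{1+\nu_i}\right)\eps^{\frac{\nu_{\min}}{1+\nu_{\min}}}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $y\in\dom F$ with $\|y-x\|\le\rho$, and put $d=t(y-x)$. Convexity of $F_i$ and \eqref{eq:holder} give
\begin{align*}
\nabla f_i(x)^\top d+g_i(x+d)-g_i(x)&=F_i(x+d)-F_i(x)-D_{f_i}(x+d,x)\\
&\le-t\left(F_i(x)-F_i(y)\right)+\frac{M_i}{1+\nu_i}(t\rho)^{1+\nu_i}.
\end{align*}
Insert this $d$ in \eqref{eq:sub} and take the supremum over $y$.

(ii) Write $K=K(\eps)$ and $\Delta_k=u_0(x^k)$. For $k<K$ we have $w_{\ell_k}(x^k)>\eps/L$. Apply (i) with $t=\Delta_k/(2L\rho^2)\le1$, and \eqref{eq:young} with $\ell=L$, to get
$$\frac32w_{\ell_k}(x^k)\ge w_{\ell_k}(x^k)+\frac\eps{2L}\ge t\Delta_k-Lt^2\rho^2=\frac{\Delta_k^2}{4L\rho^2}.$$
By \eqref{eq:descent}, $\Delta_{k+1}\le\Delta_k-\Delta_k^2/(12L\rho^2)$, which implies $k\Delta_k\le12L\rho^2$. The second inequality in \eqref{eq:descent} then gives $k(K-k)\le24L^2\rho^2/\eps$. Choosing $k=\lfloor K/2\rfloor$ proves the first bound.

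For the second bound, apply (i) at $x^K$ with $\ell=\ell_K$ and $t=\eps^{1/(1+\nu_{\min})}/\ell_K\le1$. Since $w_{\ell_K}(x^K)\le\eps/\ell_K$,
$$\Delta_K\le\frac\eps{\ell_Kt}+t^{\nu_{\min}}\max_iM_i\rho^{1+\nu_i}+\ell_Kt\rho^2.$$
Each of $\eps/(\ell_Kt)$, $t^{\nu_{\min}}$ and $\ell_Kt$ is at most $\eps^{\nu_{\min}/(1+\nu_{\min})}$.
\end{proof}

\begin{theorem}\label{thm:bounded}
Assume that each $F_i$ is convex and that $\Omega$ is bounded. Then both rules satisfy
\begin{equation}\label{eq:good}
K(\eps)=O\left(\eps^{-\frac1{2\nu_{\min}}}\right)\qquad\text{and}\qquad u_0(x^{K(\eps)})=O\left(\eps^{\frac{\nu_{\min}}{1+\nu_{\min}}}\right).
\end{equation}
The constants depend only on $\nu_i$, $M_i$, $\ell_{-1}$, $u_0(x^0)$ and the diameter of $\Omega$.
\end{theorem}
\begin{proof}
The iterates up to $x^{K(\eps)}$ lie in $\Omega$. Only points $y$ with $F(y)\le F(x^k)$ matter in the definition of $u_0(x^k)$, and these also lie in $\Omega$. Any $\rho$ larger than the diameter of $\Omega$ is thus a comparison radius, and Lemma~\ref{lem:radius}(ii) applies.
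\end{proof}

For one objective, the monotone rule keeps the iterates bounded even when $\Omega$ is unbounded. The proof uses the Bregman view mentioned in the introduction \cite{chen1993,faust2023}, although the kernel here need not be convex.

\begin{theorem}\label{thm:monotone}
Let $m=1$ and $\nu\in(0,1)$. Assume that $F$ is convex and has a minimizer. Then the monotone rule satisfies \eqref{eq:good}, with constants depending only on $\nu$, $M$, $\ell_{-1}$, $u_0(x^0)$ and $R$.
\end{theorem}
\begin{proof}
Let $x^*$ be the minimizer nearest to $x^0$. Fix $k<K(\eps)$ and put $\psi=\frac{\ell_k}2\|\cdot\|^2-f$. The optimality condition of \eqref{eq:sub} shows that $\nabla\psi(x^k)-\nabla\psi(x^{k+1})$ belongs to $\nabla f(x^{k+1})+\partial g(x^{k+1})$. Since $F$ is convex, a comparison of directional derivatives shows that this vector is a subgradient of $F$ at $x^{k+1}$. The three-point identity then gives
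$$0\le F(x^{k+1})-F(x^*)\le D_\psi(x^*,x^k)-D_\psi(x^*,x^{k+1})-D_\psi(x^{k+1},x^k).$$
The test \eqref{eq:P1} says that $D_\psi(x^{k+1},x^k)\ge-\eps/(2\ell_k)$. Put $\rho_k=\|x^k-x^*\|$ and $Q_k=D_f(x^*,x^k)$. Dividing by $\ell_k$, we obtain
$$\frac12\rho_{k+1}^2\le\frac12\rho_k^2+\frac{Q_{k+1}-Q_k}{\ell_k}+\frac\eps{2\ell_k^2}.$$
The last term is at most $F(x^k)-F(x^{k+1})$, so these terms sum to at most $u_0(x^0)$.

Let $\bar\rho=\max_{k\le K(\eps)}\rho_k$. By \eqref{eq:holder}, $|Q_k|\le M\bar\rho^{1+\nu}$. The sequence $1/\ell_k$ is nonincreasing and bounded by $1/2$. Summation by parts therefore bounds every partial sum of $(Q_{k+1}-Q_k)/\ell_k$ by $M\bar\rho^{1+\nu}$. It follows that
$$\bar\rho^2\le R+2u_0(x^0)+2M\bar\rho^{1+\nu}.$$
Since $\nu<1$, this bounds $\bar\rho$ independently of $\eps$. Any $\rho>\bar\rho$ is a comparison radius at $x^0,\ldots,x^{K(\eps)}$, and Lemma~\ref{lem:radius}(ii) applies.
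\end{proof}

With Lipschitz gradients, the iterates can travel far only by reducing $u_0$ at a polynomial rate.

\begin{theorem}\label{thm:lipschitz}
Assume that each $F_i$ is convex, that $\nu_{\min}=1$, and that Assumption~\ref{asm} holds. Let $\eta=1/(2+\sqrt{128L})$, where $L=\max\{\ell_{-1},2\max_iM_i\}$ does not depend on $\eps$. Then both rules satisfy
$$K(\eps)=O(\eps^{-1+\eta})\qquad\text{and}\qquad u_0(x^{K(\eps)})=O(\eps^\eta),$$
with constants depending only on $L$, $u_0(x^0)$ and $R$.
\end{theorem}
\begin{proof}
Write $K=K(\eps)$, $\Delta_k=u_0(x^k)$ and $r_k=\|x^{k+1}-x^k\|$. By Assumption~\ref{asm}, for $x\in\Omega$ the supremum defining $u_0(x)$ may be restricted to $\|y-x^0\|^2\le R+1$. Hence $\Delta_0<\infty$, and
$$\rho_k:=\sqrt{R+1+\Delta_0}+\sum_{j<k}r_j$$
is a comparison radius at $x^k$ for $k\le K$. We may assume $\Delta_0>0$.

Lemma~\ref{lem:radius}(i) with $t=\Delta_k/(2L\rho_k^2)$ gives $w_{\ell_k}(x^k)\ge\Delta_k^2/(4L\rho_k^2)$, and \eqref{eq:wd} gives $w_{\ell_k}(x^k)\ge r_k^2/2$. Insert the geometric mean of these two bounds in \eqref{eq:descent}. With $\vartheta=1/\sqrt{32L}$, we get
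$$\Delta_{k+1}\le\Delta_k\left(1-\vartheta\frac{r_k}{\rho_k}\right)\le\Delta_k\left(\frac{\rho_k}{\rho_{k+1}}\right)^\vartheta,\qquad\forall k<K.$$
Thus $\Delta_k\rho_k^\vartheta\le\Delta_0\rho_0^\vartheta$. Since $2+2/\vartheta=1/\eta$, there is a constant $c>0$ such that $w_{\ell_k}(x^k)\ge c\Delta_k^{1/\eta}$ for all $k\le K$.

At $k=K$ this gives $\Delta_K\le(\eps/c)^\eta$. For $k<K$ it gives $\Delta_{k+1}\le\Delta_k-\frac c2\Delta_k^{1/\eta}$, and hence $\Delta_k=O(k^{-\eta/(1-\eta)})$. The second inequality in \eqref{eq:descent} with $k=\lfloor K/2\rfloor$ now yields $K^{1/(1-\eta)}=O(1/\eps)$.
\end{proof}

\subsection{Comparison with related results}\label{sec:comparison}
Table~\ref{table:works} places the bounds of this paper next to the two bounds of \cite{miy}.

\begin{table}[htbp]
\centering
\caption{Iterations needed to reach $\ell_kw_{\ell_k}(x^k)\le\eps$, with $\nu=\nu_{\min}$.}\label{table:works}
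\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||l|l|l|l|}\hline
Result & Convexity & Rule & Further conditions & Complexity\\ \hline\hline
\cite[Theorem~3.1]{miy} & none & adaptive & $u_0(x^0)<\infty$ & $O(\eps^{-\frac{1+\nu}{2\nu}})$\\
\cite[Theorem~3.2]{miy} & $f_i$ convex & adaptive & Assumption~\ref{asm} & $O(\eps^{-\frac1{2\nu}})$\\ \hline
Theorem~\ref{thm:lower} & $F_i$ convex & adaptive & Assumption~\ref{asm}, $\nu<1$ & $\Theta(\eps^{-\frac{1+\nu}{2\nu}})$\\
Theorem~\ref{thm:bounded} & $F_i$ convex & both & $\Omega$ bounded & $O(\eps^{-\frac1{2\nu}})$\\
Theorem~\ref{thm:monotone} & $F$ convex & monotone & Assumption~\ref{asm}, $m=1$, $\nu<1$ & $O(\eps^{-\frac1{2\nu}})$\\
Theorem~\ref{thm:lipschitz} & $F_i$ convex & both & Assumption~\ref{asm}, $\nu=1$ & $O(\eps^{-1+\eta})$\\ \hline
\end{tabular}
\end{table}

\begin{itemize}
\item Theorem~\ref{thm:lower} limits both theorems of \cite{miy} when $\nu<1$. The exponent in the first cannot be lowered for this method, even on convex objectives. In the second, convexity of $f_i$ cannot be replaced by convexity of $F_i$.
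\item On the class $\mathcal C$, the worst case of the adaptive rule exceeds that of the monotone rule by a factor of order at least $\eps^{-1/2}$. Our lower bound thus concerns the step-size rule. Unlike the bound in \cite{zhou2026}, it is not a bound for all first-order methods.
\item The objective in our example has a H\"older gradient itself. With the splitting $F=F+0$, the adaptive rule needs only $O(\eps^{-\frac1{2\nu}})$ iterations by \cite[Theorem~3.2]{miy}. The splitting alone therefore changes the exponent.
\item The coercive instances described after Theorem~\ref{thm:lower} show that, for the adaptive rule with $\nu<1$, the diameter of $\Omega$ in Theorem~\ref{thm:bounded} cannot be replaced by $\sqrt R$.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
For H\"older exponents below one, the PGM with adaptive backtracking has the same worst-case order on convex objectives as on non-convex ones, if the smooth parts are allowed to be non-convex. On one convex problem in $\RR^3$ that has minimizers, its output stays a fixed amount above the optimal value however small the tolerance is. The convex bound returns when the level set is bounded and, for one objective with a minimizer, when the step parameter is never decreased.

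Two questions are left open. The proof of Theorem~\ref{thm:monotone} uses the same smooth part at every iteration, and we have not determined the complexity of the monotone rule for $m\ge2$ under Assumption~\ref{asm} alone. For Lipschitz gradients, Theorem~\ref{thm:lipschitz} excludes the non-convex exponent but does not identify the exact one.

\end{document}
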